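# A polynomial exact algorithm for minimum sum-of-squares clustering of many weakly overlapping random clusters in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum sum-of-squares clustering (MSSC) is NP-hard in the plane when the number $k$ of clusters is part of the input. For unbounded $k$, the conditions known to make it exactly solvable in polynomial time require an empty strip between clusters. We remove this requirement for random data. Consider $n$ entities drawn from a mixture of $k$ planar Gaussians with comparable weights and covariances, where $n/k\ge\Gamma\log^2 n$ and the means are at least $\Gamma$ standard deviations apart. The constant $\Gamma$ depends on neither $k$ nor $n$, so the clusters may overlap. Given the scale of the mixture, our algorithm finds an optimal partition and proves its optimality in $O(kn^2)$ operations, with probability tending to one. The same holds in every fixed dimension when $k\le n^{0.49}$. This is not due to a tight relaxation: on some of these mixtures, column generation with Ryan–Foster branching needs $2^{\Omega(k)}$ nodes.

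**Keywords** clustering, sum-of-squares, column generation, variable fixing, probabilistic analysis

## 1 Introduction

Given $n$ entities located at points of $\mathbb R^s$, minimum sum-of-squares clustering (MSSC) asks for a partition into $k$ clusters that minimizes the total squared distance from the entities to the centroids of their clusters. The problem is NP-hard in the plane [20]. It can be solved with $O(n^{sk+1})$ operations [18]. Bai, Fomin and Xu [7] recently reduced the exponent to $O(k/(\log k)^{2/3})$ in the plane, and proved W[1]-hardness in $k$ for $s\ge3$. Algorithms subexponential in $n$ are given in [23,24]. Approximation schemes exist in fixed dimension [12], and the $k$-means heuristic has polynomial smoothed complexity [5], but neither yields the optimum.

In practice much larger instances are solved than these bounds suggest. Du Merle et al. [14] applied column generation to the set partitioning formulation. Aloise, Hansen and Liberti [2] interpreted its dual variables as discs around the entities, and solved instances with more than 2300 entities and hundreds of clusters. Their branching trees have at most 11 nodes. Two questions follow. Is the exact optimum easy to find on typical data with many clusters? Does branching remain harmless as $k$ grows?

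For unbounded $k$, all the guarantees we know of require a margin between clusters. This is so for perturbation resilient instances [4,15]. It is also so for the semidefinite relaxation of Peng and Wei [21], studied in [6,17,19]. Li et al. [19] proved that a margin is necessary for that relaxation to be exact. For Gaussian mixtures, its exact recovery threshold is a separation of order at least $\sqrt{\log n}$ standard deviations [11]. De Rosa, Khajavirad and Wang [13] observed that a linear relaxation is often tight on real data, and gave sufficient conditions for $k=2$.

We answer both questions for random data in fixed dimension, with clusters of comparable sizes, at least of order $\log^2n$, whose overlap is below a constant.

(i) The optimum can be found and certified in $O(kn^2)$ operations with high probability (Theorem 2). This covers Gaussian mixtures at a sufficiently large constant separation, with $k$ up to order $n/\log^2n$ in the plane and up to $n^{0.49}$ in any fixed dimension. The dense cores of the clusters may also be chosen by an adversary.

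(ii) On some planar Gaussian mixtures of this class, every Ryan–Foster branching tree has $2^{\Omega(k)}$ nodes with high probability (Theorem 3). The relaxations of [13] and [21] are not tight there either.

Both results have the same cause. A few entities are so close to the boundary between two clusters that their assignments interact. They form independent blocks of at most logarithmic size. There can be linearly many blocks, and a branching tree multiplies their difficulties, whereas a decomposition adds them.

Several ideas come from earlier work. The discs are those of [2]. Fixing variables that agree in all optima is known as persistency [16]. Solving components of logarithmic size by enumeration is a method of Beck [9] and of Alon and Kahale [3]. Exposing all but a few random data is usual in smoothed analysis [10]. Independent triangles are a standard source of lower bounds for branching [8], and Ahn et al. [1] proved branch-and-bound lower bounds for random $k$-median instances. Our contributions are a fixing rule for MSSC whose validity does not deteriorate with $k$, and the proof that the blocks it leaves are small although the boundaries depend on the data.

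Section 2 recalls the master problem. Section 3 gives the fixing rule and the algorithm. Section 4 analyzes random instances, and Section 5 extends the analysis to Gaussian tails beyond the plane. Branching is studied in Section 6, and Section 7 concludes.

## 2 The master problem revisited

Entity $i$ is located at $p_i\in\mathbb R^s$. We assume $s\ge2$ and $n>k\ge2$. Logarithms are natural. For a non-empty set $C$ of entities, let $y_C$ be its centroid and $f(C)=\sum_{i\in C}\|p_i-y_C\|^2$. The master problem is

$$\min\Big\{\sum_C f(C)z_C:\ \sum_{C\ni i}z_C=1\ \ \forall i,\quad \sum_Cz_C\le k,\quad z\ge0\Big\}.\tag{1}$$

MSSC is (1) with $z$ integer. The *columns* of a solution are the sets $C$ with $z_C>0$.

It is convenient to retain only the positions of the centers. For a nonnegative measure $\zeta$ on $\mathbb R^s$ with finite support and total mass $k$, put

$$\Phi(\zeta)=\sum_{i=1}^n\min\Big\{\sum_y x_i(y)\|p_i-y\|^2:\ 0\le x_i\le\zeta,\ \sum_yx_i(y)=1\Big\}.$$

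**Proposition 1** *Let $z$ be optimal for (1). Let $\zeta$ put mass $z_C$ at $y_C$ for every $C$, and any remaining mass at an arbitrary point. Then $\zeta$ minimizes $\Phi$. If $C,C'$ are columns with $i\in C\setminus C'$, then $\|p_i-y_C\|\le\|p_i-y_{C'}\|$. The same holds for MSSC, with $\Phi$ restricted to integer-valued measures.*

*Proof* The solution $z$ induces feasible $x_i$, so $\Phi(\zeta)$ is at most its cost. Conversely, take any measure $\zeta'$ and optimal $x_i$ for it. Each pair $(y,u)$ with $0<u\le\zeta'(y)$ defines a set $\{i:x_i(y)\ge u\}$. Give each non-empty set the total length of the values $u$ that define it. This is a solution of (1) of cost at most $\Phi(\zeta')$. It is integer if $\zeta'$ is integer-valued and the $x_i$ are chosen binary.

Hence $\zeta$ is a minimizer, and the $x_i$ induced by $z$ are optimal for it. If $y_{C'}$ were closer to $p_i$ than $y_C$, moving part of $x_i$ from $y_C$ to $y_{C'}$ would improve it. □

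Given prices $\lambda_i\ge0$, the *disc* of entity $i$ is the closed ball of radius $\sqrt{\lambda_i}$ around $p_i$. The auxiliary problem of [2] is the maximization of

$$G(y)=\sum_i(\lambda_i-\|p_i-y\|^2)_+ .$$

Since $\sum_yx_i(y)\|p_i-y\|^2=\lambda_i-\sum_yx_i(y)(\lambda_i-\|p_i-y\|^2)$, we have

$$\Phi(\zeta)\ge\sum_i\lambda_i-\int G\,d\zeta.\tag{2}$$

Equality holds if every disc has mass at least 1 and its interior has mass at most 1.

## 3 A geometric approach to fixing entities

This section is deterministic. Fix parameters $N>0$ and $\omega\ge4$.

A partition $P_1,\dots,P_k$ with centroids $c_1,\dots,c_k$ is *stationary* if every entity belongs to a cluster with nearest centroid. Write $h(i)$ for the cluster of $i$, $d_{ia}=\|p_i-c_a\|$ and $d_i=d_{i,h(i)}$. Entity $i$ is *inner* if $d_i\le2$ and *outer* otherwise. Put

$$X_a=\sum\{d_i^2:\ i\text{ outer},\ d_{ia}\le4d_i\}.$$

A stationary partition is *regular* if, for all $a\neq b$,

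$$N\le|P_a|\le\omega N,\qquad\|c_a-c_b\|\ge19\sqrt\omega,\qquad X_a\le N/100.\tag{3}$$

These conditions allow entities to lie on the boundaries between clusters. In Sections 3.1 and 3.2 a regular partition is given, and $B_a$ is the closed unit ball around $c_a$.

### 3.1 Locating the optimal centroids

**Proposition 2** *Every minimizer of $\Phi$, among all measures or among integer-valued ones, gives mass exactly 1 to each $B_a$.*

*Proof* Call $a$ *deficient* if $\zeta(B_a)<1$. Build $\zeta'$ as follows. For deficient $a$, keep the mass in $B_a$ and add $1-\zeta(B_a)$ at $c_a$. For any other $a$, keep exactly one unit of the mass in $B_a$. Discard everything else. This can be done so as to preserve integrality. The added measure $\zeta^+$ and the discarded measure $\zeta^-$ have the same mass $\theta$. We must show that $\theta=0$ for a minimizer.

The outer entities of $P_a$ are counted in $X_a$. So the number $n_a$ of inner entities of $P_a$ lies in $[0.99N,\omega N]$. Put $\sigma=45\omega N$, so that $45\le\sigma/n_a\le46\omega$. For an inner $i\in P_a$, set $\lambda_i=d_i^2+\sigma/n_a$ if $a$ is deficient, and $\lambda_i=d_i^2+5$ otherwise.

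Then $(d_i+1)^2\le\lambda_i\le50\omega$. The disc of $i$ therefore contains $B_a$ and lies within distance $2+\sqrt{50\omega}<9.5\sqrt\omega$ of $c_a$. All its points have $c_a$ as their unique nearest centroid, and its $\zeta'$-mass is exactly 1.

For an outer $i$, take the smallest $\lambda_i$ for which the disc has $\zeta'$-mass at least 1. Then $\lambda_i\le(d_i+1)^2\le9d_i^2/4$. With these prices (2) is an equality for $\zeta'$, and so

$$\Phi(\zeta)-\Phi(\zeta')\ge\int G\,d\zeta^+-\int G\,d\zeta^- .$$

For deficient $a$ we have $G(c_a)\ge\sigma$.

Now let $y$ be in the support of $\zeta^-$, and let $c_a$ be a centroid nearest to $y$. If the disc of an outer $i$ contains $y$, then $\|y-c_a\|\le\|y-c_{h(i)}\|\le2d_i+1$, and hence $d_{ia}\le3d_i+2\le4d_i$. Outer entities thus contribute at most $9X_a/4\le0.03N$ to $G(y)$.

Among inner entities only those of $P_a$ contribute. If $a$ is not deficient, they contribute at most $9\omega N\le\sigma-N$. If $a$ is deficient, then $t=\|y-c_a\|>1$ and they contribute

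$$\sum_{i\in P_a\text{ inner}}\big(\sigma/n_a-t^2+2\langle p_i-c_a,y-c_a\rangle\big)_+ .$$

For $t\ge5$, each term is at most $\sigma/n_a-5$. For $t\le5$, no term is truncated. The vectors $p_i-c_a$ sum to zero over $P_a$, so their sum over the inner entities has norm at most $X_a/2$. The contribution is then at most $\sigma-n_at^2+X_at\le\sigma-0.98N$.

In all cases $G(y)\le\sigma-0.9N$. Therefore $\Phi(\zeta)\ge\Phi(\zeta')+0.9N\theta$. □

### 3.2 Links and blocks

A *link* is a pair $(i,b)$ with $b\ne h(i)$. Its *ends* are $h(i)$ and $b$, and its *gap* is $g_{ib}=d_{ib}-d_i\ge0$. Let $E_0$ be the set of links with gap at most 2. By (3), their entities satisfy $d_i\ge8.5$.

For $E\subseteq E_0$, entity $i$ is *incident* to $a$ in $E$ if $a$ is an end of a link $(i,b)\in E$. Let $W_a(E)$ be the sum of $2d_i$ over the entities incident to $a$. Since $2d_i\le d_i^2/4$, we have $W_a(E)\le X_a/4\le N/400$. In particular $|E_0|\le\sum_aW_a(E_0)\le n$.

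Suppose that a set $C$ differs from $P_a$ only by entities incident to $a$ in $E$. Then

$$\|y_C-c_a\|\le W_a(E)/N.\tag{4}$$

Indeed, $|C|\ge0.99N$, and $|C|(y_C-c_a)$ is a signed sum of the vectors $p_i-c_a$ over these entities. Each has norm at most $d_i+2\le0.99\cdot2d_i$.

A link can be used only if the centroids at its ends move by as much as its gap, and by (4) they move only as far as the used links allow. This suggests the monotone operator

$$\Psi(E)=\big\{(i,b)\in E_0:\ g_{ib}\le10\,(W_{h(i)}(E)+W_b(E))/N\big\}.$$

The factor 10 is needed only in Section 6. The sets $E_{t+1}=\Psi(E_t)$ decrease, and reach a fixed point $F$ in at most $n$ steps. For every $E\subseteq E_0$,

$$E\subseteq\Psi(E\cup F)\quad\Longrightarrow\quad E\subseteq F.\tag{5}$$

To see this, note that the hypothesis gives $E\cup F\subseteq\Psi(E\cup F)$. By induction $E\cup F\subseteq E_t$ for all $t$.

**Proposition 3** *In any optimal solution of (1) or of MSSC, every column has its centroid in some $B_b$. Such a column contains an entity $i\notin P_b$ only if $(i,b)\in F$.*

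*Proof* Say that a column has type $a$ if its centroid lies in $B_a$. Apply Propositions 1 and 2, placing any remaining mass outside the balls. They show that every column has a type, and that the columns of each type have total value 1.

Let $E$ be the set of links $(i,b)$ such that $i$ belongs to a column $C$ of type $b$. For such a link, some column $C'$ of type $h(i)$ misses $i$. Proposition 1 gives

$$g_{ib}\le\|y_C-c_b\|+\|y_{C'}-c_{h(i)}\|\le2 .$$

So $E\subseteq E_0$. An entity of $P_a$ missing from a column of type $a$ belongs to a column of another type. Hence columns of type $a$ differ from $P_a$ only by entities incident to $a$ in $E$. Inserting (4) in the display gives $E\subseteq\Psi(E)$, and (5) applies. □

Join two clusters if they are the ends of a link of $F$. The connected components of this graph are the *blocks*. The *weight* of a block $T$ is $\sum_{a\in T}W_a(F)$.

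An entity with a link in $F$ is *free*. Let $\kappa_i\ge2$ be the number of clusters to which it is incident in $F$. An *assignment* of a block sends each of its free entities to one of these clusters and leaves the other entities in place. The weight $W$ of a block equals $\sum 2d_i\kappa_i$ over its free entities. The block therefore has $\prod\kappa_i\le e^W$ assignments.

### 3.3 Solving by blocks

We run $k$-means with ties broken by smallest index, an empty cluster keeping its center. It stops when no center moves. This always happens, since the cost decreases strictly whenever a center moves.

**Algorithm 1**

1. Call an entity *heavy* if at least $N$ entities lie within distance 1 of it. Select a maximal set of heavy entities at mutual distances greater than 3. Fail unless it has $k$ elements. Replace each by the centroid of the entities within distance 2 of it.
2. Run $k$-means from these centers.
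3. Fail unless the resulting partition is regular.
4. Compute $F$ and the blocks.
5. In each block, enumerate the assignments and keep a cheapest one. Return the partition obtained.

**Theorem 1** *On every input, a partition returned by Algorithm 1 is optimal for MSSC.*

*Proof* By Proposition 3, every optimal partition consists of one assignment per block. The cost is a sum over blocks. □

The blocks also control the length of step 2.

**Proposition 4** *Suppose that all blocks of a regular partition have weight at most $\log n$. Then $k$-means, started with its $a$-th center in $B_a$ for every $a$, stops after $O(n)$ iterations.*

*Proof* Let $E^t$ be the set of links $(i,b)$ such that iteration $t=0,1,\dots$ assigns $i$ to $b$. Then $E^0\subseteq E_0$. If $E^t\subseteq E_t$, then (4) gives $E^{t+1}\subseteq\Psi(E_t)=E_{t+1}$. So $E^t\subseteq F$ for $t\ge n$.

From then on the blocks evolve independently. Once the centers of a block stay put, they do so forever. Until then its cost decreases strictly, so none of its at most $n$ assignments is repeated. □

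## 4 Random instances

### 4.1 Model and main result

Let $\mu_1,\dots,\mu_k$ be points at mutual distances at least $21\sqrt\omega$. The *core* $K_a$ is the closed ball of radius $1/2$ around $\mu_a$. An entity outside all cores is a *stray*. For $q\ge1$ and $L>0$, put $\psi(x)=\exp(-L(1+\|x\|)^q)$. We assume that the $p_i$ are independent and satisfy the following conditions.

- **(A1)** The expected number of entities in each core lies in $[2N,\omega N/2]$, and $N\ge L\log^2n$.
- **(A2)** Outside the cores, the law of $p_i$ has a density at most $\sum_\ell\alpha_{i\ell}\,\psi(x-\mu_\ell)$, where $\alpha_{i\ell}\ge0$ and $\sum_i\alpha_{i\ell}\le N$ for each $\ell$.

Nothing is assumed about positions inside the cores, which may be deterministic. The algorithm is given $N$ and $\omega$, but not the $\mu_a$. We count arithmetic operations, comparisons and square roots.

**Theorem 2** *Fix $s$ and $\omega$. There is $L_0=L_0(s)$ such that, under (A1) and (A2) with $L\ge L_0$, Algorithm 1 returns an optimal partition in $O(kn^2)$ operations*

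*(a) with probability at least $1-2n^{-2}$, if $q=s$;*

*(b) with probability tending to 1 as $n\to\infty$, if $q=1$ and $k\le n^{0.49}$.*

**Corollary 1** *For all $s$ and $\omega_0\ge1$ there is $\Gamma$ with the following property. Draw $n$ entities independently from a mixture of $k$ Gaussians with weights in $[1/(\omega_0k),\omega_0/k]$, covariance eigenvalues in $[\tau^2/\omega_0,\tau^2]$, and means at least $\Gamma\tau$ apart. Suppose either that $s=2$ and $n/k\ge\Gamma\log^2n$, or that $k\le n^{0.49}$. Then, given $\tau$ and $\omega_0$, MSSC is solved exactly in $O(kn^2)$ operations with probability tending to 1.*

*Proof* Take $L=L_0$, $N=n/(4\omega_0k)$, $\omega=16\omega_0^2$ and $\alpha_{i\ell}=N/n$. Rescale so that $\tau$ is a small constant. For $r\ge1/2$ we have $(1+r)^2\le9r^2$. So, outside its core, component $\ell$ has density at most $\psi(x-\mu_\ell)/(4\omega_0^2)$ with $q=2$, and hence also with $q=1$. This gives (A2).

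For small $\tau$, component $a$ gives probability at least $1/2$ to $K_a$, and the probabilities given to $K_a$ by the other components sum to at most 1. For large $\Gamma$, the separation and (A1) follow. □

### 4.2 Regularity

Put $\rho(x)=1+\min_a\|x-\mu_a\|$ and $\rho_i=\rho(p_i)$. The *zone* $Z_a$ is the set of points $x$ outside the cores with $\|x-\mu_a\|\le5\rho(x)$. Every stray lies in some zone.

Let $Q$ be the set of center vectors $c$ with $\|c_a-\mu_a\|\le1$ for all $a$. The centers of such a vector are at least $19\sqrt\omega\ge38$ apart. For $c\in Q$ and $t>0$, let $A_a(c,t)$ be the set of points $x$ for which there is $b\ne a$ such that $x\in Z_a\cap Z_b$ and $x$ lies within distance $t\rho(x)$ of the bisector of $c_a$ and $c_b$.

**Proposition 5** *There are numbers $\gamma_{ia}$ with $\sum_i\gamma_{ia}\le\varepsilon N$, where $\varepsilon=\varepsilon(s,L)\to0$ as $L\to\infty$, such that the density of $p_i$ on $Z_a$ is at most $\gamma_{ia}$ and, for all $c\in Q$ and $t>0$,*

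$$\mathbb E\big[e^{L\rho_i^q/2};\,p_i\in Z_a\big]\le\gamma_{ia},\qquad\mathbb E\big[e^{L\rho_i^q/2};\,p_i\in A_a(c,t)\big]\le t\gamma_{ia}.$$

*Proof* Consider the term $\ell$ of (A2) on the shell $j\le1+\|x-\mu_\ell\|<j+1$, where $j\ge1$ is an integer. There $\rho(x)\le2j$ and $e^{L\rho(x)^q/2}\psi(x-\mu_\ell)\le e^{-Lj/2}$.

The shell meets $Z_b$ only if $\|\mu_b-\mu_\ell\|\le11j$, which holds for $O(j^s)$ indices $b$. Its volume is $O(j^s)$, and its intersection with a slab of half-width $2jt$ has volume $O(tj^s)$. We may thus take $\gamma_{ia}$ to be a constant depending on $s$, times

$$\sum_\ell\alpha_{i\ell}\sum_{j\ge1:\ 11j\ge\|\mu_a-\mu_\ell\|}j^{2s}e^{-Lj/2}.$$

The sum of this expression over $i$ is $O\big(N\sum_{j\ge1}j^{3s}e^{-Lj/2}\big)$. □

Let $\mathcal G$ be the event that

- every core contains between $N$ and $3\omega N/4$ entities;
- every stray has $\rho_i\le\log n$;
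- $Y_a=\sum\{\rho_i^2:p_i\in Z_a\}\le N/100$ for every $a$.

Write $m_a$ for the centroid of the entities in $K_a$.

**Proposition 6** *For large $L$, $\mathbb P(\mathcal G)\ge1-n^{-4}$. On $\mathcal G$:*

*(i) if any set of strays is deleted, a $k$-means iteration from $c\in Q$, with any tie-breaking, produces centers within $0.06$ of the $m_a$, and hence in $Q$;*

*(ii) every stationary partition with centroids in $Q$ is regular, and satisfies $d_i\le\rho_i$;*

*(iii) step 1 of Algorithm 1 produces one center within $0.06$ of each $m_a$.*

*Proof* By Chernoff's bound, the first condition of $\mathcal G$ fails with probability at most $2ke^{-N/6}$. By Proposition 5, the second fails with probability at most $\varepsilon kNn^{-L/2}$.

For the third, let $\tilde Y_a$ be the part of $Y_a$ with $\rho_i\le\log n$. For $1\le\rho\le\log n$,

$$e^{\rho^2/\log n}-1\le\rho^2e^\rho/\log n\le e^{L\rho/2}/\log n.$$

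So $\mathbb E\,e^{\tilde Y_a/\log n}\le e^{\varepsilon N/\log n}$. If $\varepsilon\le1/200$, then $\mathbb P(\tilde Y_a>N/100)\le n^{-L/200}$. The probability bound follows.

Let $c\in Q$. Every entity is within $\rho_i$ of its nearest center. Entities of $K_a$ are assigned to $c_a$, at distance at most $3/2$. A stray whose distance to $c_a$ is at most four times its smallest distance to a center lies in $Z_a$. Hence cluster $a$ consists of the entities of $K_a$ and some strays of $Z_a$. Each such stray is within $6\rho_i$ of $m_a$, so the new center is within $6Y_a/N\le0.06$ of $m_a$. This proves (i). The same facts give $N\le|P_a|\le\omega N$ and $X_a\le Y_a$, which proves (ii).

All core entities are heavy. The strays within distance 1 of a point $x$ lie in the zone of the mean nearest to $x$, so there are fewer than $N$ of them. Every heavy entity is therefore within $3/2$ of a mean, and step 1 selects exactly one for each mean. The entities within distance 2 of the one selected for $\mu_a$ are those of $K_a$ and some strays of $Z_a$. This proves (iii). □

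### 4.3 The blocks are small

Free entities are close to bisectors, but the bisectors depend on them. We remove this dependence by deleting the entities concerned.

For a set $S$ of indices, let $c^S$ be the final centers of $k$-means started at $\mu$ and run on the entities outside $S$. If these centers are not in $Q$, put $c^S=\mu$. Thus $c^S\in Q$, and $c^S$ is independent of $(p_i)_{i\in S}$.

**Proposition 7** *Assume $\mathcal G$, take a stationary partition with centroids $c\in Q$, and write $W_a=W_a(F)$.*

*(i) If $S$ is a set of free entities, then $\|c_a^S-c_a\|\le W_a/N$ for all $a$.*

*(ii) Let a link of $i$ in $F$ have ends $a,b$, and let $\max(W_a,W_b)\le V\le N$. Suppose that $c'\in Q$ and that $c'_a,c'_b$ are within $V/N$ of $c_a,c_b$. Then*

$$\big|\|p_i-c'_a\|^2-\|p_i-c'_b\|^2\big|\le66\rho_iV/N,$$

*and $p_i\in A_a(c',V/N)\cap A_b(c',V/N)$.*

*Proof* (i) Free entities are strays, so Proposition 6(i) gives $\|c^S_a-c_a\|\le0.12$. Let $E$ be the set of links $(i,b)$ with $i\notin S$ such that the final partition defining $c^S$ assigns $i$ to $b$. The gap of such a link is at most $\|c_b^S-c_b\|+\|c^S_{h(i)}-c_{h(i)}\|$. In particular $E\subseteq E_0$.

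Cluster $a$ of that partition differs from $P_a$ only by entities incident to $a$ in $E\cup F$. By (4), $\|c_a^S-c_a\|\le W_a(E\cup F)/N$. Hence $E\subseteq\Psi(E\cup F)$, and (5) gives $E\subseteq F$.

(ii) The distances from $p_i$ to $c'_a$ and $c'_b$ differ by at most $22V/N$. Their sum is at most $2d_i+4\le3\rho_i$. This gives the inequality. Dividing by $2\|c'_a-c'_b\|\ge76$ bounds the distance to the bisector. Finally, $p_i\in Z_a\cap Z_b$ because $d_{ia},d_{ib}\le4d_i$. □

For a constant $\kappa_0=\kappa_0(s)\ge2$, consider the condition

$$\kappa_i\le\kappa_0\rho_i^{\,q-1}\quad\text{for every free entity }i.\tag{6}$$

If $q=s$, we can choose $\kappa_0$ so that (6) always holds on $\mathcal G$. Indeed, the balls $B_a$ of the clusters incident to $i$ are disjoint. They lie between the spheres of radii $d_i-1$ and $d_i+3$ around $p_i$, a region of volume $O(\rho_i^{s-1})$.

**Proposition 8** *For large $L$ there is $\beta\ge3$, tending to infinity with $L$, with the following property. For $x>0$, the probability that $\mathcal G$ holds and some stationary partition with centroids in $Q$ satisfies (6) and has a block of weight at least $x$ is at most $ke^{-\beta x}$.*

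*Proof* Let $T$ be such a block and $S$ the set of its free entities. For $a\in T$ put $V_a=\lceil W_a\rceil\le2W_a$, and let $V=\sum_{a\in T}V_a\ge x$. We record three properties.

First, Proposition 7 gives

$$p_i\in\bigcup_{a\in T}A_a(c^S,V_a/N)\qquad\forall i\in S.\tag{7}$$

Second, by (6),

$$V\le4\sum_{i\in S}d_i\kappa_i\le4\kappa_0\sum_{i\in S}\rho_i^q.\tag{8}$$

Third, the ends $a,b$ of a link of $i$ satisfy $\|\mu_a-\mu_b\|\le2d_i+4\le2\min(V_a,V_b)$. So $T$ has a rooted spanning tree in which $V_b\ge\|\mu_a-\mu_b\|/2$ whenever $a$ is the parent of $b$. Call a set $T$ with positive integers $(V_a)_{a\in T}$ a *pattern* if it has such a tree. Patterns do not depend on the sample.

Fix a pattern and a set $S$, and condition on the entities outside $S$. By Markov's inequality and Proposition 5, the probability of (7) and (8) is at most

$$e^{-LV/(8\kappa_0)}\prod_{i\in S}\pi_i,\qquad\text{where }\pi_i=\sum_{a\in T}\gamma_{ia}V_a/N .$$

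Since $\sum_i\pi_i\le\varepsilon V$, the sum of these bounds over all $S$ is at most $e^{-(L/(8\kappa_0)-\varepsilon)V}$.

It remains to sum over patterns. By the separation of the means, there is $\beta_1=\beta_1(s)\ge2$ such that the numbers $u_{ab}=2e^{-\beta_1\|\mu_a-\mu_b\|/2}$ satisfy $\sum_{b\ne a}u_{ab}\le1/e$. Summing $e^{-\beta_1V_b}$ over the allowed values of $V_b$ gives at most $u_{ab}$ for a vertex with parent $a$, and at most $1/e$ for the root.

Let $U_H$ be the maximum, over all roots, of the sum of $\prod u_{ab}$ over the trees of height at most $H$ with that root. Then $U_0=1$ and

$$U_{H+1}\le\max_a\prod_{b\ne a}(1+u_{ab}U_H)\le e^{U_H/e}.$$

So $U_H\le e$ for all $H$, and the sum of $e^{-\beta_1V}$ over all patterns is at most $k$. The proposition follows with $\beta=L/(8\kappa_0)-\varepsilon-\beta_1$. □

*Proof of Theorem 2(a)* Apply Proposition 8 with $x=\log n$. With probability at least $1-n^{-4}-n^{-2}$, the event $\mathcal G$ holds and all blocks of all stationary partitions with centroids in $Q$ have weight less than $\log n$.

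By Proposition 6, step 2 ends at such a partition, this partition is regular, and the initial centers lie in its balls $B_a$. Step 1 takes $O(n^2)$ operations. By Proposition 4, step 2 takes $O(n)$ iterations of $O(kn)$ operations. Steps 3 and 4 take $O(n^2)$ operations. So does step 5, since each block has at most $n$ assignments. Theorem 1 gives optimality. □

A block containing a link has weight at least 34. So in case (a), with probability at least $1-ke^{-34\beta}-n^{-4}$, we have $F=\emptyset$, and Proposition 3 shows that (1) needs no branching. This bound is informative only for moderate $k$. Section 6 shows what can happen beyond that range.

## 5 Generalization to heavier tails in Euclidean space

Part (a) covers Gaussians only in the plane. In higher dimension a remote stray can be nearly equidistant from too many centroids for (6) to hold. We show that this does not occur when the clusters are large.

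**Proposition 9** *Let $q=1$, $k\le n^{0.49}$ and $L$ be large. With probability tending to 1, the event $\mathcal G$ holds and every free entity of every stationary partition with centroids in $Q$ has $\kappa_i=2$.*

*Proof* On $\mathcal G$ we have $n\le k\omega N$, so $N\ge n^{0.51}/\omega$.

We first bound the $W_a$. Choose a net of mesh $1/N$ in the unit ball around each mean. For a vector $c'$ of net points and an integer $1\le V\le N$, let

$$R=\sum\{\rho_i:\ p_i\in A_a(c',V/N),\ \rho_i\le\log n\}.$$

Proposition 5 gives $\mathbb E\,e^R\le e^{\varepsilon V}$. The sum $R$ depends only on the $O(\log^sn)$ centers whose means are within $10\log n$ of $\mu_a$. There are thus $\exp(O(\log^{s+1}n))$ such sums. With probability tending to 1, all of them satisfy $R\le\varepsilon V+\log^{s+2}n$.

Let $W=W_a$ be the largest of the $W_b$, and suppose $W>0$. Apply Proposition 7(ii) with $V=\lceil W\rceil$ and with $c'$ a net vector nearest to $c$. It gives $W\le2R\le2\varepsilon(W+1)+2\log^{s+2}n$. Hence $W=O(\log^{s+2}n)$.

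Suppose now that $i$ has two links $(i,b),(i,b')\in F$. Put $a=h(i)$, $c'=c^{\{i\}}$, and

$$x=p_i-c'_a,\qquad u=c'_b-c'_a,\qquad v=c'_{b'}-c'_a .$$

These vectors have norm at most $3\log n$. By Proposition 7, for large $n$,

$$\big|\|u\|^2-2\langle x,u\rangle\big|\le\eta,\qquad\big|\|v\|^2-2\langle x,v\rangle\big|\le\eta,\qquad\text{where }\eta=\frac{\log^{s+4}n}{N}.\tag{9}$$

Write $v=\theta u+v^\perp$ with $v^\perp$ orthogonal to $u$. Combining the two inequalities gives

$$\big|\theta(\theta-1)\|u\|^2+\|v^\perp\|^2-2\langle x,v^\perp\rangle\big|\le(1+|\theta|)\eta=o(1).$$

If $\|v^\perp\|\le1/\log n$, then $|\theta|\,\|u\|$ and $|\theta-1|\,\|u\|$ are both at least 37, because the centers are at least 38 apart. This contradicts the display. So $\|v^\perp\|>1/\log n$, and (9) confines $x$ to a set of volume $O(\eta^2\log^{s-1}n)$.

This set is determined by $c^{\{i\}}$ and $a,b,b'$, and is thus independent of $p_i$. For each $a$ there are $O(\log^{2s}n)$ choices of $b,b'$. The density of $p_i$ on $Z_a$ is at most $\gamma_{ia}$. Summing over $i$ and $a$ bounds the probability by

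$$kN\eta^2(\log n)^{O(1)}=(k/N)(\log n)^{O(1)}=o(1).\qquad\square$$

*Proof of Theorem 2(b)* Proposition 9 gives (6) with probability tending to 1. The proof of part (a) then applies unchanged. □

## 6 Branching

The rule of Ryan and Foster [22], used in [2,14], selects two entities. One child keeps the columns containing both or neither of them, and the other keeps the columns containing at most one. A node can be a leaf only if its master problem is infeasible or has value at least the MSSC optimum. We allow any choice of pairs.

Let $s=2$, $\Delta=1000$, and let $k$ be a multiple of 3. Place the means at the vertices of $k/3$ equilateral triangles of side $\Delta$, at distance at least $n$ from one another. Draw $M=n/k$ entities independently from each Gaussian $\mathcal N(\mu_a,\tau^2I)$.

**Theorem 3** *There are $\tau_0>0$ and $\Gamma$ such that, for every fixed $\tau\in(0,\tau_0]$, there is $\delta>0$ with the following property. If $M\ge\Gamma\log^2n$, these instances satisfy the hypotheses of Theorem 2(a). Moreover, with probability tending to 1 as $k\to\infty$, every Ryan–Foster tree has at least $2^{\delta k}$ leaves.*

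Taking $M$ of order $\log^2n$ gives $2^{\Omega(n/\log^2n)}$ leaves.

*Proof* As in Corollary 1, (A1) and (A2) hold with $q=2$, $N=M/3$, $\omega=9$, and $\alpha_{i\ell}=1/3$ for the component $\ell$ of entity $i$. They also hold for a single triangle, even with one entity of each component withheld. We first study a single triangle, for large $M$.

*Three entities on the boundaries.* Withhold a set $I$ containing one index from each component. On the remaining entities, let $k$-means started at $\mu$ produce clusters $P_a$ with centroids $c_a$. By Propositions 6 and 8 and the law of large numbers, with probability at least $1/2$ the following hold for these entities: $\mathcal G$ occurs, $F=\emptyset$, and at most $M/1000$ of them lie outside their own core.

A link of $E_0$ has $2d_i\ge996$. Since $F=\emptyset$, applying (5) to single links shows that all gaps exceed $19\Delta/N$.

Associate the three components, and so the three withheld entities, with the three sides of the triangle. Let $\mathcal B_I$ be the event that the above holds and that, for each side $ab$, its withheld entity $p$ is within distance 1 of $(c_a+c_b)/2$ and satisfies

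$$\big|\|p-c_a\|^2-\|p-c_b\|^2\big|\le1/M .$$

These regions have area of order $1/M$, and the Gaussian densities are bounded below on them. So $\mathbb P(\mathcal B_I)\ge\delta_1/M^3$ for some $\delta_1=\delta_1(\tau)>0$.

Assume $\mathcal B_I$, and assume $\mathcal G$ for all $3M$ entities. Take an optimal partition of them into three clusters, with centroids $c_a^*$. Propositions 3 and 6 and inequality (4) give $\|c_a^*-c_a\|\le1$. Each withheld entity therefore goes to an end of its side. The links used by the other entities, relative to the $P_a$, form a set $E\subseteq E_0$. As in (4),

$$\|c_a^*-c_a\|\le(W_a(E)+2\Delta)/N .$$

At an end of a link of $E$ we have $W_a(E)\ge996$, so this bound is at most $4W_a(E)/N$. Hence $E\subseteq\Psi(E)$, and $E=\emptyset$ by (5). The optimum is thus one of the eight partitions obtained from the $P_a$ by sending each withheld entity to an end of its side.

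It also follows that $\|c_a^*-c_a\|\le2\Delta/N$. The two smallest distances to the $c_a^*$ then differ by at most $5\Delta/N$ for a withheld entity, and by more than $15\Delta/N$ for any other. So the sample determines $I$, and the $M^3$ events $\mathcal B_I\cap\mathcal G$ are disjoint. Call the triangle *frustrated* if one of them occurs. For large $M$, this has probability at least

$$M^3\big(\delta_1M^{-3}-(3M)^{-4}\big)\ge\delta_1/2 .$$

*A frustrated triangle has a gap.* Adding a set $J$ of entities to $P_a$ raises its cost by

$$\sum_{i\in J}\|p_i-c_a\|^2-\frac{\|\sum_{i\in J}(p_i-c_a)\|^2}{|P_a|+|J|}.$$

The total of the first terms varies by at most $3/M$ over all ways of sending the withheld entities, even fractionally, to the ends of their sides.

Measure the subtracted term, the *gain*, in units of $\Delta^2/M$. Each vector $p_i-c_a$ is within 2 of $(\mu_b-\mu_a)/2$. The gain therefore lies in $[0.247,0.253]$ if $|J|=1$, and in $[0.742,0.758]$ if $|J|=2$. Each of the eight partitions has total gain in $[0.741,1.011]$, so it costs at most $0.3$ units more than the optimum.

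Now, for each $a$, give value $1/2$ to $P_a$, and value $1/2$ to $P_a$ together with both adjacent withheld entities. This solution of (1) has gain at least $1.5\cdot0.742=1.113$. It costs at least $0.1$ units less than the optimum.

*The tree.* Return to the whole instance. The triangles are independent. So, with probability tending to 1, at least $r=\lceil\delta_1k/12\rceil$ of them are frustrated, $\mathcal G$ holds, and every entity is within $\log n$ of its own mean. By Propositions 1 and 2, the MSSC optimum is then the sum of the optima of the triangles.

Start at the root with the half-integral solution in $r$ frustrated triangles and optimal partitions in the others. At each node, if the current solution is feasible for a child, go to that child. Otherwise one of its columns contains both selected entities and another contains exactly one. The pair then lies in a triangle that is still half-integral. Each of the two columns is a cluster of one of the eight partitions of that triangle. We go to both children, replacing the half-integral solution by the corresponding partition.

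Earlier branching constraints remain satisfied. Two entities that are always together in the half-integral solution lie in the same $P_a$. Two entities that are never together in it are apart in all eight partitions.

After $j$ such splits, the current solution exceeds the optimum by at most $0.3j-0.1(r-j)$ units. This is negative while $j<r/4$, and then the node is not a leaf. The tree therefore has at least $2^{r/4}$ leaves. □

For the solution used at the root, the matrix $\sum_Cz_C\mathbf 1_C\mathbf 1_C^{\top}/|C|$ is nonnegative and positive semidefinite, with unit row sums and trace $k$. It also satisfies the homogeneous inequalities of [13], because each term does. Its objective value is the cost of $z$, by Huygens' theorem. So the relaxations of [21] and [13] are not tight on these instances.

## 7 Conclusions

For random data in fixed dimension, with comparable and sufficiently large clusters whose overlap is below a constant, MSSC can be solved exactly in polynomial time. No margin between clusters is needed, and the separation need not grow with the number of clusters or of entities. Dual discs locate the optimal centroids. A monotone rule then fixes most entities and leaves blocks of logarithmic size. Column generation with Ryan–Foster branching can need exponential time on the same instances, so it matters that blocks be solved separately.

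The constants are large and we have not tried to optimize them. We do not claim that the benchmark instances of [2] satisfy (3). Two cases remain open: Gaussian mixtures with $s\ge3$ and $k>n^{0.49}$, and clusters of bounded size.
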